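# Short Proofs for the Collinearity Test in High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Botev, Mathur, Moka and Penev recently showed that their collinearity test for generalized linear models remains valid when the number of predictors $p$ exceeds the sample size $n$. We give a shorter proof, based on one exponential moment of a maximum. It needs no convergence rate for the estimator or for the residual norm, and it relaxes the growth condition from $(\ln p)^4=o(n)$ to $(\ln p)^2=o(n)$. The underlying identity, evaluated at an imaginary argument, also gives their $\chi_1^2$ limit. Finally, we recover their Type 2 Error bound, with the same constants, from one Gaussian integral instead of exponential tilting and Gaussian concentration.

**Keywords:** collinearity test, generalized linear models, high dimensions, score test

## 1 Introduction

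The idea of testing for omitted variables without fitting a larger model goes back to Rao's score test [1]. For a generalized linear model (GLM) with design $\mathbf X=[\mathbf v_1,\dots,\mathbf v_p]\in\mathbb R^{n\times p}$, coefficients $\boldsymbol\beta^*$ and response $\mathbf Y$, the problem is the following. We fit the predictors in a set $\mathcal S$ of size $s<n$, write $\mathcal A:=\{j\in\mathcal S^c:\beta_j^*\ne0\}$, and test

$$H_0:\ \mathcal A=\emptyset\qquad\text{against}\qquad H_A:\ \mathcal A\neq\emptyset .$$

The collinearity test of Botev, Mathur, Moka and Penev [2] rejects $H_0$ when some omitted predictor is too closely aligned with the residual. Their main result (Theorem 2 below) states that the test remains valid for $p>n$. They also find the null limit for a single predictor (Theorem 1) and bound the Type 2 Error in the Gaussian model (Theorem 3).

Related maxima have been studied before. For a Gaussian response, Zhang [3] bounds the largest spurious correlation by means of spherical caps, and Yüzbaşı [4] calibrates the largest partial correlation by simulation. Fan and Zhou [5] treat the best spurious fit in a GLM, with a response independent of all predictors, through a high-dimensional invariance principle. For the three theorems themselves, we know of no proofs other than those in [2].

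This article gives simpler proofs of all three, with no added hypothesis and no loss in the conclusions. The main observation is that Theorem 2 tolerates any relative error that tends to zero. Hence the rate-free approximation that suffices for one predictor also suffices for the maximum, and the separate quantitative error analysis in [2] can be removed. Theorems 1 and 2 then follow from a single identity, used on the imaginary and the real axis, respectively.

Two qualifications are in order. First, the tools are classical, and Section 3 says where each comes from and which steps are retained from [2]. Second, Theorems 1 and 2 inherit a strong Lipschitz hypothesis from [2], on which we comment at the end of the Appendix.

Section 2 defines the statistic and states the results under the null hypothesis. Section 3 compares the proofs and states the power bound, and Section 4 concludes. Complete proofs are in the Appendix.

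## 2 The Collinearity Test Statistic

We condition on $\mathbf X$ throughout. The responses are independent, with densities

$$f(y_j)=\exp\Big(\frac{y_j\eta_j-b(\eta_j)}{\phi}+c(y_j,\phi)\Big),\qquad \boldsymbol\eta=\boldsymbol\eta(\boldsymbol\beta)=\mathbf X\boldsymbol\beta,$$

where $\phi>0$ and $b''$ is positive and continuous. Thus $Y_j$ has mean $\mu_j=b'(\eta_j)$ and variance $\phi b''(\eta_j)$. We identify $\boldsymbol\beta_{\mathcal S}\in\mathbb R^s$ with its extension by zeros. The maximum likelihood estimator (MLE) $\hat{\boldsymbol\beta}_{\mathcal S}$ minimizes the convex function

$$l(\boldsymbol\beta_{\mathcal S}):=\frac2\phi\sum_{j=1}^n\big(b(\eta_j(\boldsymbol\beta_{\mathcal S}))-Y_j\eta_j(\boldsymbol\beta_{\mathcal S})\big).$$

Define the weights, the standardized residual and the adjusted response:

$$\begin{aligned}
\mathbf D(\boldsymbol\beta)&:=\operatorname{diag}\big(b''(\eta_j(\boldsymbol\beta))/\phi\big)^{1/2},\\
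\mathbf e(\boldsymbol\beta)&:=\mathbf D^{-1}(\boldsymbol\beta)(\mathbf Y-\boldsymbol\mu(\boldsymbol\beta))/\phi,\\
\mathbf Z(\boldsymbol\beta)&:=\mathbf D(\boldsymbol\beta)\boldsymbol\eta(\boldsymbol\beta)+\mathbf e(\boldsymbol\beta).
\end{aligned}$$

In [2] the vector $\mathbf e$ is written $\sqrt n\,\mathbf V$. Let $\boldsymbol\Pi^\perp_{\mathcal S}(\boldsymbol\beta)$ project onto the orthogonal complement of the columns of $\mathbf D(\boldsymbol\beta)\mathbf X_{\mathcal S}$. A hat denotes evaluation at the MLE, and an omitted argument denotes evaluation at $\boldsymbol\beta^*$. In particular, $e_1,\dots,e_n$ are independent, with mean zero and variance one.

The collinearity statistic is

$$T_n:=\max_{i\in\mathcal S^c}nR_i^2,\qquad 
R_i:=\frac{\langle\hat{\boldsymbol\Pi}^\perp_{\mathcal S}\hat{\mathbf D}\mathbf v_i,\ \hat{\boldsymbol\Pi}^\perp_{\mathcal S}\hat{\mathbf Z}\rangle}{\|\hat{\boldsymbol\Pi}^\perp_{\mathcal S}\hat{\mathbf D}\mathbf v_i\|\,\|\hat{\boldsymbol\Pi}^\perp_{\mathcal S}\hat{\mathbf Z}\|}.$$

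Here $\|\cdot\|$ is the Euclidean norm and, as in [2], norms in denominators are taken to be nonzero. We also write

$$\mathbf d_i(\boldsymbol\beta):=\frac{\boldsymbol\Pi^\perp_{\mathcal S}(\boldsymbol\beta)\mathbf D(\boldsymbol\beta)\mathbf v_i}{\|\boldsymbol\Pi^\perp_{\mathcal S}(\boldsymbol\beta)\mathbf D(\boldsymbol\beta)\mathbf v_i\|},\qquad \kappa_n:=\max_{i\in\mathcal S^c}\|\mathbf d_i\|_\infty .$$

The numbered assumptions below are those of [2] and are listed in the Appendix.

**Theorem 1 (Null limit for one predictor)** *Under $H_0$ and Assumptions 1–5, for each $i\in\mathcal S^c$,*

$$nR_i^2\xrightarrow{d}\chi_1^2 .$$

*Moreover, the distribution functions of $R_i^2$ and of $\mathrm{Beta}(1/2,(n-s-1)/2)$ differ uniformly by $o(1)$.*

For growing $p=p_n$ and a fixed level $\alpha\in(0,1)$, the critical value used in [2] is

$$q(n):=2\ln\frac{p_n}{\alpha\sqrt\pi}-\ln\ln\frac{2p_n}{\alpha}=(2+o(1))\ln p_n .$$

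**Theorem 2 (Validity in high dimensions)** *Suppose that $H_0$ and Assumptions 1–3 and 5′ hold, and that*

$$p_n\to\infty,\qquad \kappa_n^2\ln p_n\to0. \tag{1}$$

*Then, for every $\varepsilon>0$,*

$$\mathbb P[T_n\ge(1+\varepsilon)q(n)]\to0 .$$

This contains Theorem 2 of [2], which assumes $p_n>n$, $(\ln p_n)^4=o(n)$ and $\kappa_n=\mathcal O(\sqrt{\ln(p_n)/n})$. Indeed, these give $\kappa_n^2\ln p_n=\mathcal O((\ln p_n)^2/n)$, so (1) holds, and it would still hold with only $(\ln p_n)^2=o(n)$. The further hypothesis in [2] that the MLE is $\sqrt n$-consistent is not needed.

## 3 Comparison with the Earlier Proofs

**Classical Regime.** From [2] we retain the use of the score equation and the Lipschitz condition to replace $\sqrt nR_i$ by a weighted sum of independent variables. The proof in [2] then invokes the consistency theorem of Fahrmeir and Kaufmann [6], Lindeberg's theorem and a law of large numbers. We replace each of the three by one displayed inequality. The first is the standard convexity argument; see [6] and Hjort and Pollard [7]. The other two are the textbook characteristic function and truncation estimates [8]. The normal limit for weighted sums of uniformly square integrable variables goes back to Eicker [9].

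**High Dimensions: $p>n$.** Here [2] makes a second, quantitative reduction. It requires $n^{-1/2}$ rates for both the MLE and the residual norm, introduces an exceptional event with tolerance $n^{-1/4}$, and perturbs the critical value to absorb that tolerance. It then expands the perturbed value and applies a Chernoff bound at it, with the cubic remainder forced to be $o(1)$.

Our proof uses the same cumulant estimate, but needs no rates, exceptional event or perturbed critical value. It bounds the exponential of a maximum by a sum of exponentials, a device usually credited to Pisier [10]; see also [11, Section 2.5]. The cubic remainder only has to be $o(\ln p_n)$, which explains the weaker growth condition.

**Power in the Gaussian Model.** The last result of [2] is a finite-sample bound. It is stated there with $q$ equal to the Bonferroni quantile.

**Theorem 3 (Type 2 Error)** *In the Gaussian linear model with variance $\sigma^2$ and $\mathbf X_{\mathcal S}$ of full column rank, let*

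$$\boldsymbol\nu:=\frac1\sigma\sum_{j\in\mathcal A}\beta_j^*\boldsymbol\Pi^\perp_{\mathcal S}\mathbf v_j\neq\mathbf 0,\qquad 
\Delta_n:=\frac{1}{\sigma\|\boldsymbol\nu\|}\sum_{j\in\mathcal A}\|\beta_j^*\boldsymbol\Pi^\perp_{\mathcal S}\mathbf v_j\|.$$

*Then, for every $q>0$,*

$$\ln\mathbb P[T_n\le q]\le-\frac{\|\boldsymbol\nu\|^2}{2}+\Delta_n\sqrt q\,\|\boldsymbol\nu\|+\frac{\Delta_n^2q\|\boldsymbol\nu\|^2}{2n}.$$

As in [2], the triangle inequality places the acceptance region inside a cone. The proof in [2] continues with a change of measure and an auxiliary lemma, which rests on the concentration inequality for Lipschitz functions of a Gaussian vector. We use neither. On the cone, the arithmetic–geometric mean inequality bounds the density of the residual by a multiple of a wider, centered Gaussian density, and that multiple gives the result.

## 4 Conclusion

The null theory of the collinearity test follows from one rate-free approximation and one identity for exponential moments. This shortens the high-dimensional argument and extends it to $(\ln p)^2=o(n)$. The Gaussian power bound follows from a pointwise comparison of two densities. Its extension to logistic and Poisson regression, raised in [2], is not addressed here.

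## Appendix A Technical Arguments

For $i\in\mathcal S^c$ and $j\le n$, put

$$F_{n,i}(\boldsymbol\beta):=\sqrt n\,\frac{\langle\mathbf d_i(\boldsymbol\beta),\mathbf e(\boldsymbol\beta)\rangle}{\|\mathbf e(\boldsymbol\beta)\|},\qquad 
\omega_j(z):=\ln\mathbb E\exp(ze_j)-\frac{z^2}{2}.$$

For small imaginary $z$ we take the principal logarithm. Suprema over $j$ also run over $n$.

### Assumptions

1. **Fixed model size.** The size $s$ does not depend on $n$.

2. **Bounded eigenvalues.** There are positive constants $r,\underline\lambda,\bar\lambda$ such that, for large $n$, all $\mathbf h\in\mathbb R^s$ and all $\|\boldsymbol\beta_{\mathcal S}-\boldsymbol\beta^*_{\mathcal S}\|\le r$,
$$n\underline\lambda\|\mathbf h\|^2\le\|\mathbf D(\boldsymbol\beta_{\mathcal S})\mathbf X_{\mathcal S}\mathbf h\|^2\le n\bar\lambda\|\mathbf h\|^2 .$$

3. **Uniform Lipschitz continuity.** For some constant $c$,
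$$\max_{i\in\mathcal S^c}|F_{n,i}(\boldsymbol\beta_{\mathcal S})-F_{n,i}(\tilde{\boldsymbol\beta}_{\mathcal S})|\le c\|\boldsymbol\beta_{\mathcal S}-\tilde{\boldsymbol\beta}_{\mathcal S}\|.$$

4. **Lindeberg projection condition.** $\kappa_n\to0$.

5. **Uniform square integrability.** $U(K):=\sup_j\mathbb E[e_j^2\,\mathbb I\{|e_j|>K\}]\to0$ as $K\to\infty$.

In Theorem 2, the last assumption is replaced by the following one.

**5′. Quadratic approximation to the cumulant.** For some $C,\delta>0$, we have $\sup_j|\omega_j(t)|\le C|t|^3$ for $t\in[-\delta,\delta]$.

Assumption 5′ implies Assumption 5, since it bounds $\sup_j\mathbb E\cosh(\delta e_j)$, while $x^2/\cosh(\delta x)\to0$ as $|x|\to\infty$.

### Reduction to Weighted Sums

Let $\xi_i:=\langle\mathbf d_i,\mathbf e\rangle$ and $\rho_n:=\|\mathbf e\|/\sqrt n$. By independence and $\sum_jd_{ij}^2=1$,

$$\mathbb E\exp(z\xi_i)=\exp\Big(\frac{z^2}{2}+\sum_{j=1}^n\omega_j(zd_{ij})\Big) \tag{A1}$$

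whenever the terms on the right are defined. We claim that, under $H_0$ and Assumptions 1–3 and 5,

$$\rho_n=1+o_{\mathbb P}(1),\qquad \max_{i\in\mathcal S^c}\big|\sqrt nR_i-\xi_i/\rho_n\big|=o_{\mathbb P}(1). \tag{A2}$$

**Showing that the MLE is consistent.** (Theorem 2 of [2] assumes this step.) Let $\mathbf g:=\mathbf X_{\mathcal S}^\top\mathbf D\mathbf e$, so that $\mathbb E\|\mathbf g\|^2=\operatorname{tr}(\mathbf X_{\mathcal S}^\top\mathbf D^2\mathbf X_{\mathcal S})\le sn\bar\lambda$. The function $l$ has gradient $-2\mathbf g$ at $\boldsymbol\beta^*_{\mathcal S}$ and Hessian $2\mathbf X_{\mathcal S}^\top\mathbf D(\boldsymbol\beta_{\mathcal S})^2\mathbf X_{\mathcal S}$. Hence

$$l(\boldsymbol\beta^*_{\mathcal S}+\mathbf h)-l(\boldsymbol\beta^*_{\mathcal S})\ge\|\mathbf h\|\big(n\underline\lambda\|\mathbf h\|-2\|\mathbf g\|\big),\qquad\|\mathbf h\|\le r .$$

With probability tending to one, this is positive on the sphere $\|\mathbf h\|=r$. The convex function $l$ then attains its minimum inside the sphere. At the minimum the left side is nonpositive, so

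$$\|\hat{\boldsymbol\beta}_{\mathcal S}-\boldsymbol\beta^*_{\mathcal S}\|\le 2\|\mathbf g\|/(n\underline\lambda)=\mathcal O_{\mathbb P}(n^{-1/2}).$$

**Showing (A2).** Split each $e_j^2$ at $|e_j|=K$. The bounded part has variance at most $K^2$, and the other part has mean at most $U(K)$. Therefore

$$\mathbb E|\rho_n^2-1|\le K/\sqrt n+2U(K),$$

and the first claim follows on letting $n\to\infty$ and then $K\to\infty$.

The score equation says that $\hat{\mathbf e}$ is orthogonal to the columns of $\hat{\mathbf D}\mathbf X_{\mathcal S}$. Thus $\hat{\boldsymbol\Pi}^\perp_{\mathcal S}\hat{\mathbf Z}=\hat{\mathbf e}$, and $\sqrt nR_i=F_{n,i}(\hat{\boldsymbol\beta}_{\mathcal S})$. Since $\xi_i/\rho_n=F_{n,i}(\boldsymbol\beta^*_{\mathcal S})$, the second claim follows from Assumption 3 and consistency.

### Proof of Theorem 1

For imaginary $z$, Taylor's formula gives

$$\Big|\mathbb E\exp(ze_j)-1-\frac{z^2}2\Big|\le|z|^2\,\mathbb E\big[e_j^2\min(1,|ze_j|)\big]\le|z|^2\big(K|z|+U(K)\big).$$

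Taking $K=|z|^{-1/2}$ shows that $\sup_j|\omega_j(z)|=o(|z|^2)$ as $z\to0$ on the imaginary axis. For each fixed imaginary $z$, the sum in (A1) therefore tends to zero, because $\kappa_n\to0$ and $\sum_jd_{ij}^2=1$. So the characteristic function of $\xi_i$ converges to that of $\mathcal N(0,1)$, and $\xi_i\xrightarrow{d}\mathcal N(0,1)$. By (A2), $nR_i^2\xrightarrow{d}\chi_1^2$.

The stated Beta law is that of $B_n=G_1^2/(G_1^2+\dots+G_{n-s}^2)$, with independent standard normal $G_j$. Hence $nB_n\xrightarrow{d}\chi_1^2$ as well. The common limit is continuous, so both distribution functions converge to it uniformly. ∎

### Proof of Theorem 2

Put $M:=\max_{i\in\mathcal S^c}|\xi_i|$ and $t:=\sqrt{2\ln p_n}$, so that $t\to\infty$ and $t\kappa_n\to0$ by (1). For large $n$, Assumption 5′ bounds the sum in (A1) at $z=\pm t$ by $Ct^3\kappa_n=o(t^2)$. Therefore

$$\mathbb E\exp(tM)\le\sum_{i\in\mathcal S^c}\mathbb E\big[\exp(t\xi_i)+\exp(-t\xi_i)\big]\le2p_n\exp\Big(\frac{t^2}2+o(t^2)\Big)=\exp\big(t^2+o(t^2)\big).$$

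By Markov's inequality, $\mathbb P[M\ge at]\le\exp((1-a+o(1))t^2)\to0$ for every $a>1$. Now (A2) gives

$$\sqrt{T_n}\le M/\rho_n+o_{\mathbb P}(1)\le(1+o_{\mathbb P}(1))\,t .$$

Since $q(n)/t^2\to1$, the theorem follows. ∎

### Proof of Theorem 3

Here $\mathbf D=\mathbf I_n/\sigma$ and $\mathbf Z=\mathbf Y/\sigma$ for every $\boldsymbol\beta$. On the $(n-s)$-dimensional range of $\boldsymbol\Pi^\perp_{\mathcal S}$, the residual $\boldsymbol\Pi^\perp_{\mathcal S}\mathbf Z$ has density $(2\pi)^{-(n-s)/2}\exp(-\|\mathbf z-\boldsymbol\nu\|^2/2)$.

Put $u:=\Delta_n\sqrt q\,\|\boldsymbol\nu\|$. If a value $\mathbf z$ of the residual gives $T_n\le q$, then

$$\langle\boldsymbol\nu,\mathbf z\rangle\le\frac1\sigma\sum_{j\in\mathcal A}|\langle\beta_j^*\boldsymbol\Pi^\perp_{\mathcal S}\mathbf v_j,\mathbf z\rangle|\le\frac{u\|\mathbf z\|}{\sqrt n}\le\frac u2\Big(\frac{\|\mathbf z\|^2}{n+u}+\frac{n+u}{n}\Big),$$

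where the last step is the arithmetic–geometric mean inequality. For such $\mathbf z$,

$$-\frac{\|\mathbf z-\boldsymbol\nu\|^2}{2}\le-\frac{\|\boldsymbol\nu\|^2}{2}+\frac u2+\frac{u^2}{2n}-\frac{\|\mathbf z\|^2}{2(1+u/n)} .$$

Integrating the resulting bound on the density over the whole range, we obtain

$$\mathbb P[T_n\le q]\le\exp\Big(-\frac{\|\boldsymbol\nu\|^2}{2}+\frac u2+\frac{u^2}{2n}\Big)\Big(1+\frac un\Big)^{(n-s)/2}.$$

The last factor is at most $\exp(u/2)$, which gives the stated bound. ∎

### Remark on Assumption 3

This remark is not used above. Assumption 3 enters only through $c\|\hat{\boldsymbol\beta}_{\mathcal S}-\boldsymbol\beta^*_{\mathcal S}\|=o_{\mathbb P}(1)$. Theorems 1 and 2 therefore also hold with a random $c=o_{\mathbb P}(\sqrt n)$.

The extension matters already in the Gaussian model, where

$$F_{n,i}(\hat{\boldsymbol\beta}_{\mathcal S}+\mathbf h)=\sqrt nR_i\big(1+\|\mathbf D\mathbf X_{\mathcal S}\mathbf h\|^2/\|\hat{\mathbf e}\|^2\big)^{-1/2}.$$

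Under $H_0$ we have $\|\hat{\mathbf e}\|^2\sim\chi^2_{n-s}$, so by Assumptions 1 and 2 the smallest admissible $c$ is of exact order $\sqrt{T_n}=\sqrt nM/\|\hat{\mathbf e}\|$. Here $M$ is the largest absolute value of $p-s$ standard normal variables. Thus no deterministic constant is admissible, whereas $c=o_{\mathbb P}(\sqrt n)$ is admissible whenever $\ln p=o(n)$.
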